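\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Args}{\mathcal{A}}
\newcommand{\src}{\mathit{src}}
\newcommand{\AM}{\textsc{Activation-Manipulation}$_{\mathsf{gr}}$}

\title{Small Perspectives, Hard Choices:\\A Complexity Dichotomy for Grounded Activation Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent who chooses the active perspectives of a context-dependent argumentation framework can change which arguments are accepted. Sadowski and Chudziak showed that, under grounded semantics, deciding whether some choice gets a target accepted is NP-complete. We strengthen their theorem to a dichotomy in six parameters: the number of arguments per perspective, of priority levels and of mandatory perspectives, and the degree, depth and treewidth of the conflict graph. For every combination of bounds, with blocked attacks either inverted or deleted, we determine whether the problem is in P or NP-complete. Under inversion it is NP-complete already on trees of maximum degree three, with two arguments per perspective, a constant priority and nothing mandatory. We also show that, under inversion, acceptance of the target can simulate any Boolean circuit on the perspectives. The same construction shows that skeptical manipulation is $\Sigma_2^p$-complete for stable and $\Sigma_3^p$-complete for preferred semantics, and that the existence of a pure equilibrium among agents who own disjoint sets of perspectives is $\Sigma_2^p$-complete for grounded semantics.
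\end{abstract}

\section{Introduction}

Suppose a hospital department wants a new drug approved. Pharmacy, nursing and finance have each filed claims, and some of these claims conflict. The department cannot edit the file, but it has a say in which offices are heard. The hospital would like to know whether that influence can decide the outcome. Its procedure is tidy. Each office files at most two claims, no office outranks another, and the objections branch like a small decision tree. One might expect such a procedure to be easy to audit.

Sadowski and Chudziak~\cite{lens} formalised this question as \textsc{Activation-Manipulation}. They proved it NP-complete for grounded semantics, with a constant priority, whether blocked attacks are inverted or deleted. In a later paper~\cite{removal} they dispense with mandatory perspectives under inversion, and note that the problem is tractable when few perspectives are optional. Their reduction places all clauses of a formula in one perspective and copies the incidence graph of the formula into the attack relation. It therefore does not apply to a procedure like the hospital's.

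We determine where the hardness begins. Theorem~\ref{thm:main} classifies the grounded problem, under both readings, for every combination of bounds on six parameters. Under inversion the problem is NP-complete on trees of maximum degree three, with two arguments per perspective, a constant priority and no mandatory perspective. It becomes polynomial if either number is lowered. The classification also separates the readings in both directions: each has polynomial classes on which the other is NP-complete.

We then ask what the set of winning activations can look like when the size of a perspective is unbounded. Under inversion it can be any set computed by a circuit, whatever the priority (Theorem~\ref{thm:circuit}). Under deletion one additional mandatory perspective gives the same power. The construction shows that exhaustive search has the optimal exponential base under the Strong Exponential Time Hypothesis. It also settles three variants raised in~\cite{lens}: skeptical acceptance, unit activation costs, and pure equilibria among agents with disjoint sets of perspectives.

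\section{Perspective-Labeled Frameworks}

We use the single-context model of~\cite{lens}.

\begin{definition}[Instance]
An \emph{instance} is a tuple $\langle \Args, R, \Pi, \src, \pi, M, t\rangle$. It has finitely many arguments $\Args$, attacks $R \subseteq \Args\times\Args$, finitely many perspectives $\Pi$, sources $\src\colon \Args\to\Pi$, a priority $\pi\colon\Pi\to\mathbb{N}$, mandatory perspectives $M\subseteq\Pi$, and a target $t\in\Args$. An \emph{activation} is a set $\rho$ with $M\subseteq\rho\subseteq\Pi$. An argument is \emph{active} if its source is in $\rho$. An attack $(x,y)$ \emph{succeeds} if $x$ is active and $\pi(\src(x))\ge\pi(\src(y))$, and is \emph{blocked} otherwise. Under \emph{deletion}, the \emph{defeats} are the successful attacks. Under \emph{inversion}, each blocked attack $(x,y)$ contributes the further defeat $(y,x)$.
\end{definition}

Self-attacks and mutual attacks are allowed. We call an argument mandatory if its source is, and write $n=|\Args|$. The arguments and defeats form the \emph{induced framework}, which is evaluated under Dung's semantics~\cite{dung}. Under inversion every attack yields a defeat in some direction, so no extension contains both ends of an attack~\cite{lens}.

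\paragraph{Ranks and replies.}
The grounded extension $G$ is the union of the increasing sequence in which $G_0=\emptyset$ and $G_{i+1}$ is the set of arguments defended by $G_i$. It is conflict-free. The \emph{rank} of $x\in G$ is the least $i$ with $x\in G_i$. For each $y$ defeated by $G$, fix a defeater $f(y)\in G$ of least rank. We call $f(y)$ the \emph{reply} to $y$. An activation \emph{wins} if $t\in G$.

\begin{lemma}\label{lem:reply}
Let $y$ defeat $x\in G$. Then $y\notin G$, the reply $f(y)$ exists and has smaller rank than $x$, and $y$ does not defeat $f(y)$.
\end{lemma}

\textit{Proof.} Conflict-freeness gives $y\notin G$. If $x$ has rank $i$, then $G_{i-1}$ defeats $y$, which gives the second claim. If $y$ defeated $f(y)$, the second claim with $x=f(y)$ would make the rank of $f(y)$ smaller than itself. \qed

\paragraph{Parameters.}
The \emph{conflict graph} is the simple undirected graph on $\Args$ in which two distinct arguments are adjacent if one attacks the other. Every defeat between distinct arguments runs along an edge of this graph. So in Lemma~\ref{lem:reply}, $f(y)$ is a neighbour of $y$ other than $x$, and the grounded status of $t$ depends only on the component of $t$. We consider upper bounds on six quantities:
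\begin{center}
\begin{tabular}{cl}
\toprule
Bound & Quantity\\
\midrule
$w$ & \emph{width}: the largest number of arguments with one source\\
$\ell$ & the number of values taken by $\pi$\\
$m$ & the number of mandatory perspectives\\
$\Delta$ & the maximum degree of the conflict graph\\
$h$ & \emph{depth}: the largest distance from $t$ within its component\\
$\tau$ & the treewidth of the conflict graph\\
\bottomrule
\end{tabular}
\end{center}
Each bound is a positive integer or $\infty$, and $m$ may also be $0$. Thus $\ell=1$ means a constant priority, and $\tau=1$ means a forest.

\section{A Worked Example}

\paragraph{Setup.}
Let $\Args=\{t,g,y_1,y_2,u,v,z\}$ and
\[
R=\{(g,t),\ (t,y_1),\ (t,y_2),\ (u,y_1),\ (v,y_2),\ (z,v)\}.
\]
The arguments $t$ and $g$ share a perspective $\alpha$, and $u$ and $z$ share a perspective $\beta$. Every other argument has its own perspective. The priority is constant, $M=\emptyset$, and blocked attacks are inverted. The conflict graph is a tree of maximum degree three.

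\paragraph{Result 1: no activation wins.}\mbox{}

\textit{Proof.} If $\alpha$ is active, then $g$ is undefeated and defeats $t$. If $\alpha$ is inactive, the attacks of $t$ are inverted, so $y_1$ and $y_2$ defeat $t$. Accepting $t$ then requires the replies $u$ and $v$. But $u$ defeats $y_1$ only if $\beta$ is active, and in that case $z$ is undefeated and defeats $v$. \qed

\paragraph{Result 2: some activation wins if $z$ has its own perspective.}\mbox{}

\textit{Proof.} Activate only the perspectives of $u$ and $v$. The attacks $(z,v)$ and $(g,t)$ are inverted. So $u$ and $v$ are undefeated, and they defeat $y_1$ and $y_2$, the only defeaters of $t$. \qed

\medskip
The two shared perspectives play different roles. The \emph{guard} $g$ forces $t$ to be inactive, which turns the attacks of $t$ into objections that must be answered. The \emph{watcher} $z$ makes $u$ and $v$ incompatible as answers, although they are not adjacent. These two devices suffice for hardness on trees. The guard adapts the same-perspective attack in the example of~\cite{lens}, and a guard argument is also used in~\cite{removal} to dispense with mandatory perspectives.

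\section{Activation Manipulation under Structural Bounds}

\noindent\AM.\\
\textit{Input.} An instance.\\
\textit{Question.} Does some activation win?

\begin{theorem}\label{thm:main}
Fix a reading and bounds $w,\ell,m,\Delta,h,\tau$. On the instances within these bounds, \AM{} is in P if one of the following conditions holds.
\begin{center}
\upshape
\begin{tabular}{lll}
\toprule
Either reading & Inversion & Deletion\\
\midrule
(E1) $\Delta\le 2$ & (I1) $h=1$ & (D1) $m=0$\\
(E2) $\Delta<\infty$, $h<\infty$ & (I2) $w=\ell=1$, $m<\infty$ & (D2) $w=1$, $m<\infty$\\
(E3) $\tau=1$, $h\le 2$ & & (D3) $w=2$, $\tau=1$, $m<\infty$\\
(E4) $w=1$, $\tau<\infty$ & & \\
\bottomrule
\end{tabular}
\end{center}
In every other case it is NP-complete, and it has no $2^{o(n)}$-time algorithm unless the Exponential Time Hypothesis (ETH) fails.
\end{theorem}

Membership in NP follows by guessing $\rho$ and computing $G$. We give the algorithms next, then the reductions, and finally check that together they cover every case.

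\subsection{Upper Bounds}

Read each perspective as a Boolean variable that is true when the perspective is active, and write $p_x$ for $\src(x)$. The condition that $(x,y)$ is a successful attack is either $p_x$ or false. The condition that $(y,x)$ is a blocked attack is either $\lnot p_y$ or a constant. Hence, under both readings:
\begin{itemize}[nosep]
\item ``$x$ defeats $y$'' is a constant or a disjunction of literals from $\{p_x,\lnot p_y\}$;
\item ``$x$ does not defeat $y$'' is a constant or a conjunction of literals from $\{\lnot p_x,p_y\}$.
\end{itemize}
Both are \emph{dual-Horn} formulas, that is, CNFs with at most one negative literal per clause. Satisfiability of such formulas is in P~\cite{schaefer}. Mandatory perspectives only add unit clauses.

\begin{proposition}\label{prop:easy}
Each condition of Theorem~\ref{thm:main} places \AM{} in P, under the stated reading.
\end{proposition}

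\textit{Proof.} \textit{(E1).} For a neighbour $y$ of $t$, let $v_0=t,\ v_1=y,\ v_2,\dots$ be the maximal walk with $v_{i+2}\ne v_i$ for all $i$. It is unique, and it is infinite if the component is a cycle. For $k\ge0$ such that $v_{2k}$ exists, let $\Phi_{y,k}$ state the following:
\begin{itemize}[nosep]
\item for $1\le i\le k$, $v_{2i}$ defeats $v_{2i-1}$ and is defeated neither by $v_{2i-1}$ nor by itself;
\item $v_{2k+1}$, if it exists, does not defeat $v_{2k}$.
\end{itemize}
We claim that $t\in G$ iff $t$ does not defeat itself and each neighbour $y$ satisfies $\Phi_{y,k}$ for some $k<n$.

If $\Phi_{y,0}$ holds, then $y$ does not defeat $t$. If $\Phi_{y,k}$ holds with $k\ge1$, then $v_{2k}$ is undefeated. For $1\le i<k$, the only possible defeater of $v_{2i}$ is $v_{2i+1}$, which $v_{2i+2}$ defeats. So $v_{2k},\dots,v_2$ all belong to $G$, and $G$ defeats $y$. Conversely, let $t\in G$. Whenever $v_{2i+1}$ defeats $v_{2i}\in G$, Lemma~\ref{lem:reply} gives $f(v_{2i+1})=v_{2i+2}$. This argument is in $G$, has smaller rank than $v_{2i}$, and is not defeated by $v_{2i+1}$. Ranks are at most $n$, so the process stops at some $k<n$, and $\Phi_{y,k}$ holds.

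There are at most $n^2$ ways to choose $k$ for the neighbours of $t$. Each gives a dual-Horn formula.

\textit{(E2).} The component of $t$ has bounded size. Try all settings of the perspectives that occur in it.

\textit{(E3).} Root the component at $t$. By Lemma~\ref{lem:reply}, $t\in G$ iff $t$ does not defeat itself and each child $y$ of $t$ satisfies one of these alternatives: $y$ does not defeat $t$, or some child $x$ of $y$ defeats $y$ and is undefeated.

If $x$ attacks itself, its alternative is false. Indeed, under inversion $x$ always defeats itself, and under deletion it does so whenever it defeats $y$. Otherwise the alternative for $x$ is ``$y$ does not defeat $x$'' under inversion. Under deletion it is the conjunction of this condition with $p_x$ or with false. So every alternative is a constant or a conjunction of literals from $\{\lnot p_y,q\}$, for a single variable $q$. Their disjunction therefore has the form $P\lor(\lnot p_y\land P')$, where $P$ and $P'$ are constants or disjunctions of variables. This is equivalent to $(P\lor P')\land(P\lor\lnot p_y)$, which is dual-Horn.

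\textit{(E4).} For $w=1$, an activation amounts to a set $X$ of arguments that contains the mandatory ones. View the instance as a relational structure on $\Args$. It marks $t$ and the mandatory arguments, and has two binary relations, for the attacks that pass and that fail the priority test. Defeat is first-order definable from $X$. Moreover, $t\in G$ iff $t$ lies in every set that contains all the arguments it defends. So the question is a fixed monadic second-order sentence. Such sentences are decidable in linear time on structures of bounded treewidth~\cite{courcelle,bodlaender}.

\textit{(I1).} If $t\in G$, then no neighbour of $t$ is in $G$, so $t$ is the only member of $G$ in its component. By Lemma~\ref{lem:reply}, $t$ has no defeater. So $t\in G$ iff $t$ is undefeated, and this is a dual-Horn condition.

\textit{(I2).} With a constant priority, all attacks of an active argument succeed. Hence every defeat on an active argument is an attack by an active argument, as observed in~\cite{removal}. Let $\rho$ win, with extension $G$ and replies $f$. Put
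\[
S=\{t\}\cup\{f(y): y \text{ is mandatory and defeated by } G\},\qquad \rho'=M\cup\src(S).
\]
Suppose that $y$ defeats $x\in S$ under $\rho'$. Then $(y,x)\in R$ and $\src(y)\in\rho'$. Since $x\in G$, we have $y\notin G$, so $y\notin S$. As $w=1$, $y$ is mandatory. So $y$ also defeats $x$ under $\rho$, and $f(y)\in S$ has smaller rank than $x$. Since $y$ is active under $\rho$, the defeat $(f(y),y)$ is an attack, and this attack succeeds under $\rho'$. By induction on rank, $S$ is contained in the grounded extension for $\rho'$. It therefore suffices to try the activations with at most $m+1$ optional perspectives.

\textit{(D1).} The empty activation deletes every attack and wins~\cite{lens}.

\textit{(D2) and (D3).} Let $\rho$ win, with extension $G$ and replies $f$. Let $S$ be the least set that contains $t$ and contains $f(y)$ for every defeater $y$ of one of its members. Let $Y$ be the set of these defeaters. Then $S\subseteq G$ and $Y\cap G=\emptyset$. Let $\rho'$ be the least superset of $M$ such that
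\[
y\in Y \text{ and } \src(y)\in\rho' \quad\text{imply}\quad \src(f(y))\in\rho'.
\]
Replies are active under $\rho$, so $\rho'\subseteq\rho$, and every defeat under $\rho'$ is a defeat under $\rho$. If $y$ defeats $x\in S$ under $\rho'$, then $y\in Y$ and $\src(y)\in\rho'$. Hence $f(y)$ still defeats $y$ under $\rho'$. By induction on rank, $\rho'$ wins.

If $w=1$, the source of a reply contains no member of $Y$. So $|\rho'\setminus M|\le m$, and we can try all such activations.

Now let $w=2$ and $\tau=1$. Each mandatory $y_1\in Y$ starts a chain $y_1,f(y_1),\dots,y_k,f(y_k)$, in which $y_{i+1}$ is the other argument with the source of $f(y_i)$. The chain continues as long as that argument exists, lies in $Y$ and has not yet appeared. The set $\rho'$ consists of $M$ and the sources on these chains, and there are at most $2m$ chains.

Root the component at $t$. We claim that $f(y)$ is a child of $y$ for all $y\in Y$. Suppose $x\in S$ is the root or is not defeated by its parent. Then each defeater $y$ of $x$ is a child of $x$. By Lemma~\ref{lem:reply}, $f(y)$ is a child of $y$ and is not defeated by its parent. The claim follows by induction on the construction of $S$.

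So a chain can be read backwards from its last member, by alternately taking the parent and the other argument with the same source. It is determined by its last member and by $k\le n$. We can thus list at most $n^2$ candidate chains without knowing $\rho$, and try every choice of at most $2m$ of them. \qed

\subsection{Lower Bounds}

Most of the reductions pass through one intermediate problem.

\begin{definition}[Selection tree]
A \emph{selection tree} is a tree with root $t$, together with a set of ordered pairs of distinct leaves, called \emph{clashes}. Nodes at even depth are \emph{claims}, and nodes at odd depth are \emph{objections}. Every objection has a child, and no two clashes have the same first component. A \emph{selection} is a set $S$ of claims that contains $t$, contains a child of every objection whose parent is in $S$, and does not contain both members of any clash.

The tree is \emph{flat} if it has depth two. It is \emph{narrow} if every node has at most two children, every leaf is in at most one clash, and every non-root claim with two children is the only child of its parent.
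\end{definition}

\begin{lemma}\label{lem:trees}
From a 3CNF formula $\psi$ one can build in polynomial time a flat and a narrow selection tree, both of linear size, each of which has a selection iff $\psi$ is satisfiable.
\end{lemma}

\textit{Proof.} Assume that $\psi$ is nonempty and has no empty clause. For the flat tree, give the root one objection per variable, with leaves $v_l$ for the two literals $l$ of that variable. Also give it one objection per clause $c$, with leaves $u_{c,l}$ for $l\in c$. The clashes are the pairs $(u_{c,l},v_{\lnot l})$. Given a satisfying assignment, the root and the leaves of true literals form a selection. Given a selection, pick a selected $v_l$ for each variable and make $l$ true. Every clause $c$ has a selected leaf $u_{c,l}$. Then $v_{\lnot l}$ is not selected, so $l$ is true.

The narrow tree arises from the flat one in three steps.
\begin{enumerate}[nosep]
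\item If $v_l$ is in $k\ge1$ clashes, give it $k$ new objections with one new leaf each, and move one clash from $v_l$ to each new leaf.
\item While some node $a$ has more than two children, give $a$ a new child $a'$, give $a'$ a single new child $a''$, and move two old children of $a$ to $a''$.
\item Subdivide twice the edge above each non-root claim with two children.
\end{enumerate}
The size stays linear. In each step, a selection of the new tree restricts to a selection of the old one. Conversely, an old selection extends to a new one. In step 1, add the new leaves if $v_l$ is selected. In step 2, add $a''$ if $a$ is a selected claim, and add $a'$ if $a$ is an objection and one of the moved children is selected. In step 3, add the new claim if the claim below it is selected. \qed

\begin{proposition}\label{prop:hard}
For each row of Table~\ref{tab:hard}, \AM{} is NP-hard within the listed bounds on $w,\ell,m,\tau$, in each of two versions: with the listed bound on $h$ and unbounded degree, and with $\Delta=3$ and unbounded depth. Each reduction is from 3SAT and has linearly many arguments.
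\end{proposition}

\begin{table}[h]
\centering
\small
\begin{tabular}{clccccc}
\toprule
Row & Reading & $w$ & $\ell$ & $m$ & $\tau$ & $h$\\
\midrule
1 & inversion & 2 & 1 & 0 & 1 & 3\\
2 & inversion & 2 & 1 & 0 & 2 & 2\\
3 & inversion & 1 & 2 & 0 & $\infty$ & 2\\
4 & inversion & 1 & 1 & $\infty$ & $\infty$ & 2\\
5 & deletion & 1 & 1 & $\infty$ & $\infty$ & 1\\
6 & deletion & 2 & 1 & $\infty$ & 1 & 3\\
7 & deletion & 3 & 1 & 1 & 1 & 3\\
8 & deletion & 2 & 1 & 1 & 2 & 1\\
\bottomrule
\end{tabular}
\caption{Hard classes. In each row, the bound on $h$ can be replaced by $\Delta=3$.}
\label{tab:hard}
\end{table}

\textit{Proof.} Unless stated otherwise, each argument has its own perspective, the priority is constant, and $M=\emptyset$. In rows 1--7 the nodes of a selection tree become arguments. The flat tree serves for bounded depth, and the narrow tree for $\Delta=3$. Objections will have no neighbours besides their parent and children. Correctness then reduces to four checks.

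Given a winning activation, let $S$ consist of $t$ and the claims in $G$ that defeat their parents. We check:
\begin{enumerate}[nosep,label=(\Alph*)]
\item every member of $S$ is defeated by each of its children;
\item $S$ contains no clash.
\end{enumerate}
By (A) and Lemma~\ref{lem:reply}, for each child $y$ of a member of $S$, the reply $f(y)$ is a child of $y$ and lies in $S$. With (B), $S$ is a selection.

Given a selection $S$, we choose $\rho$ and check:
\begin{enumerate}[nosep,label=(\Alph*),start=3]
\item every member of $S\setminus\{t\}$ defeats its parent;
\item no member of $S$ has a defeater other than its children.
\end{enumerate}
Induction from the leaves upwards then gives $S\subseteq G$, so $\rho$ wins.

\medskip
\textit{Row 1.} Each leaf attacks its parent. Every other edge of the tree is an attack from parent to child. For each clash $(u,v)$, add a watcher $z_u$ that attacks $v$ and has the source of $u$. A non-root claim with two children shares its perspective with its parent. Every other inner claim $x$, including the root, gets a guard $g_x$ that attacks $x$ and has the source of $x$. The width is two and the conflict graph is a tree. It has depth three in the flat case, where the root is the only inner claim, and maximum degree three in the narrow case.

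For (A), we show that every inner claim $x\in S$ is inactive. If $x$ has a guard and is active, then $g_x$ is undefeated and defeats $x$, contradicting $x\in G$. If $x$ shares its perspective with its parent $y$, then $x$ defeats $y$ only by inversion of $(y,x)$, so that perspective is inactive. In both cases the attacks of $x$ on its children are inverted, which gives (A). For (B), let $(u,v)$ be a clash with $u\in S$. The leaf $u$ defeats its parent, so it is active. Then $z_u$ is undefeated and defeats $v$, so $v\notin S$.

Given a selection $S$, activate exactly the perspectives of its leaves. A leaf in $S$ defeats its parent directly. An inner claim defeats its parent by inversion, since all objections are inactive. In neither case is there a defeat in the other direction. All guards are inactive. So is every watcher on a member of $S$, because $S$ contains no clash. This gives (C) and (D).

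\medskip
\textit{Row 2.} The version with $\Delta=3$ follows from row 1. For depth two, take the flat instance of row 1 and add an argument $o$ that attacks $t$ and all watchers. If $o$ is active, it is undefeated and $t$ is rejected. If $o$ is inactive, it defeats nothing, so the other arguments keep their status. The answer is unchanged and the depth is two. Removing $o$ leaves a tree, so the treewidth is at most two.

\medskip
\textit{Row 3.} Each node attacks its children, and $u$ attacks $v$ for each clash $(u,v)$. Claims have priority 1 and objections have priority 2. Every attack of a claim on an objection is blocked and inverted, which gives (A). Condition (B) holds because $G$ never contains both ends of an attack. Given a selection $S$, take $\rho=\src(S)$. Objections are inactive, so each non-root claim defeats its parent and is not defeated by it. If a clash meets $S$, exactly one of its members is active, and the only defeat between the two runs from that member to the other. This gives (C) and (D).

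\medskip
\textit{Rows 4 and 5.} Each non-root node attacks its parent, and $u$ attacks $v$ for each clash $(u,v)$. All objections are mandatory, which gives (A). If $u\in S$ for a clash $(u,v)$, then $u$ is active and defeats $v$, which gives (B). Given a selection $S$, take $\rho=M\cup\src(S)$. All attacks by members of $S$ succeed, and all attacks on $S$ along clashes are blocked. So (C) and (D) hold under both readings.

For depth one in row 5 we use the following \emph{flattening step}. Assume deletion and a constant priority. Suppose that $t$ attacks nothing and is alone in an optional perspective. Then adding attacks from $t$ to all other arguments does not change the answer. To see this, note that the two instances induce the same framework when $t$ is inactive, and that activating $t$ has no effect in the old one. If an activation with $t$ active wins in the new instance, then $G=\{t\}$. So $t$ is undefeated, and it remains so when its perspective is switched off.

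\medskip
\textit{Row 6.} Each non-root node attacks its parent, and all objections are mandatory. Clashes are represented by watchers as in row 1, so the conflict graph is a tree of depth three or of maximum degree three. Condition (A) is immediate, and (B) holds as in row 1. Given a selection $S$, take $\rho=M\cup\src(S)$. The members of $S$ are active and the watchers on them are not, which gives (C) and (D).

\medskip
\textit{Row 7.} In the narrow case, use the attacks and watchers of row 6. Let each inner claim share one perspective with its children, and put $M=\{\src(t)\}$. The width is at most three. For a winning activation, each member of $S$ is the root or defeats its parent. So it is active, and so are its children. This gives (A). Conditions (B)--(D) hold as in row 6, with $\rho=\src(S)$.

In the flat case, start from the instance of row 6, with objections $y_1,\dots,y_r$. Add arguments $e_i$ and $d_i$ for $1\le i\le r$, where $e_i$ attacks $t$ and $d_i$ attacks $e_i$. The only mandatory perspective is now that of $e_1$. For each $i$, one perspective holds $d_i$, $y_i$ and, if $i<r$, also $e_{i+1}$. In a winning activation, $d_i$ must be active whenever $e_i$ is. By induction, all $d_i$ and $y_i$ are active. Conversely, if they are all active, each $d_i$ is undefeated and defeats $e_i$, so $t$ has the same status as in row 6.

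\medskip
\textit{Row 8.} Here we encode $\psi$ as a path problem with forbidden pairs, following~\cite{gabow}. Build an acyclic digraph $H$ with one source $s$ and one sink by placing blocks in series, one for each variable and one for each clause. The block of a variable has two parallel routes, one per literal. The block of a clause has one route for each of its literals. For every occurrence of a literal $l$ in a clause $c$, put a new node on the route $l$ of $c$ and a new node on the route $\lnot l$ of the variable block. These two nodes form a \emph{forbidden pair}. As in Lemma~\ref{lem:trees}, $\psi$ is satisfiable iff some path from $s$ to the sink contains no forbidden pair. Split the nodes where routes fork or join, so that all in-degrees and out-degrees are at most two. Then subdivide every arc once.

For each node $v$, create a perspective $p_v$ that holds an argument $x_v$ and, unless $v$ is the sink, an argument $y_v$. We call $y_v$ a \emph{port}. Let $x_{v'}$ attack $y_v$ for each arc $(v,v')$. For each forbidden pair $\{u,v\}$, add one attack between $x_u$ and $x_v$, in either direction. Paired nodes have in-degree one and every arc was subdivided. So each component of the conflict graph built so far is a path with at most two ports, and $x_s$ is isolated. We complete the instance in one of two ways.

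For bounded depth, add a target $t$ that all ports attack, and put $M=\{p_s\}$.

For bounded degree, number the ports $1,\dots,r$ so that ports in the same component are consecutive. Add arguments $d_i,e_i$ for $1\le i\le r$, with one shared perspective for each $i$. Put $t=d_1$, $d_{r+1}=x_s$ and $M=\{\src(t)\}$. Let $d_{i+1}$ attack $e_i$, and let both $e_i$ and the $i$th port attack $d_i$. The maximum degree is three. The cycles of the conflict graph are pairwise vertex-disjoint, so its treewidth is at most two.

Suppose that $\rho$ wins. In the second version, if $d_i$ is active and in $G$, then $e_i$ defeats it, so $d_{i+1}$ is active and in $G$. Thus in both versions $p_s\in\rho$, and every port attacks a member of $G$. If $p_v\in\rho$ and $v$ is not the sink, then $y_v$ has a reply. This reply is an active $x_{v'}\in G$ for a successor $v'$ of $v$. Starting at $s$, we obtain a path to the sink on which every $x_v$ with $v\ne s$ is active and in $G$. Since $G$ is conflict-free, the path contains no forbidden pair.

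Conversely, given such a path, activate $p_v$ for its nodes, and also the perspectives of all $d_i$ in the second version. Every active $x_v$ is undefeated, and every active port is defeated by one of them. In the first version this defends $t$. In the second, $d_{r+1},d_r,\dots,d_1$ enter $G$ in turn.

Finally, apply the flattening step to the first version. The depth becomes one. Removing $t$ leaves a forest, so the treewidth is at most two. \qed

\medskip
\textit{Proof of Theorem~\ref{thm:main}.} Proposition~\ref{prop:easy} gives the polynomial cases. Suppose that none of them applies. Then $\Delta\ge3$, and $h=\infty$ or $\Delta=\infty$. So it suffices to find a row of Table~\ref{tab:hard} whose five entries are at most our bounds. If $h=\infty$ we use its version with degree three, and otherwise its version with bounded depth.

Under inversion we have $h\ge2$. If $w\ge2$ and $\tau=1$, then $h\ge3$ and row 1 applies. If $w\ge2$ and $\tau\ge2$, row 2 applies. If $w=1$, then $\tau=\infty$, and $\ell\ge2$ or $m=\infty$. These two cases are rows 3 and 4.

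Under deletion we have $m\ge1$. If $w=1$, then $\tau=m=\infty$ and row 5 applies. If $w\ge2$ and $\tau\ge2$, row 8 applies. If $w\ge2$ and $\tau=1$, then $h\ge3$, and either $w=2$ and $m=\infty$, or $w\ge3$. These two cases are rows 6 and 7.

Under ETH, 3SAT cannot be solved in time $2^{o(N)}$, where $N$ is the number of variables plus clauses~\cite{ipz}. Every reduction above has $n=O(N)$. \qed

\medskip
In rows 1, 6 and 7 every induced framework is acyclic. Its grounded extension is then its only complete, preferred and stable extension~\cite{dung}. So these rows are hard for all four semantics, for both credulous and skeptical acceptance.

\section{Activation as a Circuit}

Theorem~\ref{thm:main} concerns whether a winning activation exists. Budgets and games depend on the whole set of winning activations, which we describe next. Under inversion with $M=\emptyset$, the agent can reverse every attack, so it seems that no fixed circuit can be wired into the framework. We avoid this by building the circuit twice, once in each direction.

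A \emph{switched framework} consists of a Dung framework $F=\langle B,Q\rangle$, an argument $t\in B$ that attacks nothing, and a set $L\subseteq\Pi\times(B\setminus\{t\})$. For $\rho\subseteq\Pi$, the framework $F[\rho]$ extends $F$ by a new unattacked attacker of $b$ for each $(p,b)\in L$ with $p\in\rho$.

\begin{lemma}\label{lem:mirror}
Let $\pi$ be any priority on $\Pi$, and let $q$ be a perspective of least priority. From a switched framework one can build in polynomial time an instance of linear size, over the same $\Pi$ and $\pi$, such that the following holds for all $\rho\subseteq\Pi$ under inversion, and for all $\rho\ni q$ under deletion.
\begin{enumerate}[nosep,label=(\roman*)]
\item The target $t$ has the same grounded status and the same skeptical preferred status in the induced framework as in $F[\rho]$.
\item Every simple directed cycle of the induced framework has the length of a simple directed cycle of $F$.
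\end{enumerate}
\end{lemma}

\textit{Proof.} Take two copies $F^+$ and $F^-$ of $F$ that share only $t$, and reverse all attacks of $F^-$. All these arguments have source $q$. For each $(p,b)\in L$ and each copy, add a \emph{switch} with source $p$ that attacks the copy of $b$. As $q$ has least priority, an active switch is undefeated and defeats its neighbour. An inactive switch defeats nothing.

Call $F^+$ \emph{live} if $q\in\rho$, and $F^-$ otherwise. The defeats in the live copy are those of $F$, and the defeats in the other copy are their converses. Since $t$ attacks nothing in $F$, it has no defeater in the other copy. Let $U$ consist of the live copy and its active switches. No defeat enters $U$ from outside, and the restriction to $U$ is $F[\rho]$. Grounded and preferred semantics are directional: for such a set $U$, the extensions of the restriction are exactly the intersections of the extensions with $U$~\cite{baroni}. This gives (i). A simple directed cycle passes through no switch and cannot cross between the copies, which gives (ii). \qed

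\begin{theorem}\label{thm:circuit}
Let $\Pi$ be nonempty, let $\pi$ be any priority on $\Pi$, and let $C$ be a Boolean circuit of fan-in two with inputs $\Pi$. One can build in polynomial time an instance over $\Pi$ and $\pi$, with $M=\emptyset$ and $O(|C|)$ arguments, such that under inversion every induced framework is acyclic and
\[
\rho \text{ wins}\quad\text{iff}\quad C(\rho)=1 .
\]
If $C$ is a formula, the conflict graph is a tree of maximum degree at most three. Under deletion the same holds for all $\rho$ that contain a chosen perspective of least priority.
\end{theorem}

\textit{Proof.} We use the standard reading of arguments as NOR gates. Rewrite $C$ with NOR gates of fan-in at most two, and append two negations, the last of which is $t$. Let $B$ be the set of gates, where each gate attacks the gates it feeds. Put $(p,b)\in L$ whenever the input $p$ feeds $b$. In the acyclic framework $F[\rho]$, an argument is accepted iff none of its attackers is. By induction, a gate is accepted iff it outputs 1. Now apply Lemma~\ref{lem:mirror}. For a formula, the two copies are trees joined at $t$, and the switches are leaves. Each gate has at most three neighbours. \qed

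\medskip
There is also a converse. For any instance and either reading, unrolling the $n$ stages of the grounded iteration gives a circuit of polynomial size, with inputs $\Pi\setminus M$, that recognises the winning activations.

In an \emph{activation game}, the optional perspectives are partitioned among agents, and each agent has a target. Each agent activates a subset of its own perspectives, and $\rho$ is the union of these subsets with $M$. An agent has payoff 1 if its target is in the grounded extension, and 0 otherwise.

\begin{corollary}\label{cor:variants}
The following statements hold under inversion with $M=\emptyset$, and under deletion with $|M|=1$. The lower bounds need only a constant priority.
\begin{enumerate}[nosep,label=(\alph*)]
\item Let $k=|\Pi\setminus M|$ and fix $c>1$. Up to polynomial factors, \AM{} is solvable in time $c^k$ iff satisfiability of circuits with $k$ inputs is. Under the Strong Exponential Time Hypothesis (SETH) no $c<2$ is possible, even on trees of maximum degree three.
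\item Deciding whether some activation with at most $j$ optional perspectives wins is W[P]-complete for the parameter $j$.
\item Deciding whether an activation game has a pure Nash equilibrium is $\Sigma_2^p$-complete, already for two agents.
\end{enumerate}
\end{corollary}

\textit{Proof.} Under deletion, add one mandatory perspective that the circuit ignores. Under both readings, Theorem~\ref{thm:circuit} and its converse then identify circuit inputs with optional perspectives.

For (a), both translations preserve $k$. SETH implies that CNF satisfiability with $k$ variables cannot be decided in time $c^k$ times a polynomial for any $c<2$~\cite{ip}, and a CNF is a formula.

For (b), deciding whether a circuit accepts an input with exactly $j$ ones is W[P]-complete~\cite{df}. A counting subcircuit and, where needed, $j$ dummy inputs convert between ``exactly $j$'' and ``at most $j$''.

For (c), guess a profile and check all deviations universally. For hardness, we use the connection with Boolean games~\cite{bonzon}. Given $\exists X\,\forall Y\,\varphi$, let the first agent own $X$ and a new perspective $a$. Let the second own $Y$ and a new perspective $b$. Apply Theorem~\ref{thm:circuit} to $C=\varphi\lor(a\leftrightarrow b)$ for the first target and to $\lnot C$ for the second, using disjoint sets of arguments. If some assignment to $X$ makes $\varphi$ true for all $Y$, every profile that extends it is an equilibrium. Conversely, $C$ holds in any equilibrium, since otherwise the first agent would flip $a$. No deviation of the second agent falsifies $C$, including those with $b\ne a$. So $\varphi$ holds for all $Y$. \qed

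\begin{theorem}\label{thm:skeptical}
Deciding whether some activation places $t$ in every extension is $\Sigma_2^p$-complete for stable semantics and $\Sigma_3^p$-complete for preferred semantics. Hardness holds for a constant priority, with $M=\emptyset$ under inversion and with $|M|=1$ under deletion. The stable case is the same whether or not an extension is required to exist.
\end{theorem}

\textit{Proof.} In a fixed framework, skeptical stable acceptance is in coNP, existence of a stable extension is in NP, and skeptical preferred acceptance is in $\Pi_2^p$~\cite{dd}. Guessing $\rho$ gives the upper bounds. For the lower bounds we use Lemma~\ref{lem:mirror} with $\Pi=X\cup\{q\}$, where $X$ is the outer block of quantified variables. Under deletion, $q$ is mandatory. We read $\rho$ as an assignment to $X$.

\textit{Stable semantics.} Given $\exists X\,\forall Y\,\varphi$, encode $\varphi$ by NOR gates as in Theorem~\ref{thm:circuit}, using $L$ for the inputs in $X$. For each $y\in Y$, add two mutually attacking arguments $y$ and $\lnot y$, and let $y$ attack the gates it feeds. A preferred extension of $F[\rho]$ contains exactly one argument from each pair, and every such choice occurs. The choice determines the gates, and $t$ is accepted iff $\varphi$ is true. So $t$ is skeptically preferred-accepted iff $\varphi$ holds for all $Y$. By Lemma~\ref{lem:mirror}, the same is true in the induced framework, which has no odd directed cycle. In a finite framework without odd directed cycles, preferred and stable extensions coincide~\cite{dung}. In particular, a stable extension exists.

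\textit{Preferred semantics.} Let $\exists X\,\forall Y\,\exists Z\,\psi$ be given, with $\psi$ a nonempty CNF. We add switches to the reduction of Dunne and Bench-Capon~\cite{coherence}; see also~\cite{dd}. The framework $F$ has an argument for each literal over $Y\cup Z$, for each literal $\lnot x$ with $x\in X$, and for each clause. It has four further arguments $a,b,e,t$. The attacks are as follows:
\begin{itemize}[nosep]
\item complementary literals over $Y\cup Z$ attack each other;
\item each literal argument attacks the clauses that contain it, and each clause attacks $a$;
\item $a$ attacks $b$ and $e$, and $e$ attacks $t$;
\item $b$ attacks itself, all clauses, and all literals over $Z$.
\end{itemize}
For $x\in X$, the set $L$ contains $(x,\lnot x)$, and $(x,c)$ for each clause $c$ with $x\in c$. Let $K$ be the set of unattacked arguments of $F[\rho]$. It consists of the added attackers and the $\lnot x$ with $x\notin\rho$. So $K$ attacks exactly the clauses satisfied by $\rho$ and the $\lnot x$ with $x\in\rho$. A preferred extension contains $t$ iff it contains $a$.

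Suppose that $\forall Y\,\exists Z\,\psi$ holds under $\rho$, and let $E$ be a preferred extension without $a$. Then $E$ neither contains nor attacks $b$. So it contains no clause and no literal over $Z$, and it contains neither $e$ nor $t$. Hence $E$ consists of members of $K$ and a consistent set of literals over $Y$. Extend these literals to an assignment to $Y\cup Z$ that satisfies $\psi$ together with $\rho$. Its true literals, together with $K$ and $a$, form an admissible set that strictly contains $E$. This is a contradiction, so every preferred extension contains $t$.

Conversely, suppose that every preferred extension contains $t$. For any assignment to $Y$, its true literals form an admissible set, which lies in a preferred extension $E$. Since $a\in E$, the set $E$ attacks every clause, and it does so without $b$. The literals in $E$ are consistent with each other, with the assignment to $Y$, and with $\rho$. So they extend that assignment to one that satisfies $\psi$. Lemma~\ref{lem:mirror} completes the reduction. \qed

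\section{Discussion}

The closest results are the two NP-completeness proofs of Sadowski and Chudziak~\cite{lens,removal}. Theorem~\ref{thm:main} contains their hardness for a constant priority under both readings, and for $M=\emptyset$ under inversion. It shows that neither a large perspective nor a complicated graph is needed. It also shows that the choice of reading affects complexity even when mandatory perspectives are allowed. With one mandatory perspective, trees of width two are hard under inversion and easy under deletion. At depth one, deletion is hard and inversion is easy.

Value-based argumentation~\cite{bench} is the nearest setting with a comparable structural theory, and our width is the analogue of its value-width. Dunne~\cite{dunne} showed that subjective acceptance is NP-complete on trees of value-width three. Kim, Ordyniak and Szeider~\cite{kos} showed that value-width two is hard in general but polynomial on bipartite graphs. They also proved tractability for bounded treewidth once arguments with a common value are made adjacent, and (E4) is in the same spirit. The chains in (D3) and the paths in row 8 resemble their certifying paths. On trees, deletion with a fixed positive number of mandatory perspectives has the same threshold as value-based argumentation, between widths two and three. Under inversion the threshold lies between widths one and two. The difference is that a silenced argument turns all its attacks into objections, so a single guard can create several obligations.

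Incomplete frameworks~\cite{baumeister} and control frameworks~\cite{control} also quantify over a family of defeat graphs. Possible skeptical acceptance in incomplete frameworks is $\Sigma_2^p$-complete for stable and $\Sigma_3^p$-complete for preferred semantics~\cite{baumeister}, and Theorem~\ref{thm:skeptical} matches these levels. Those frameworks have a fixed part in which a reduction can be wired. Under inversion with a constant priority and $M=\emptyset$, every attack can be blocked, and Lemma~\ref{lem:mirror} supplies a substitute for the fixed part. Theorem~\ref{thm:circuit} likewise embeds Boolean games~\cite{bonzon} in activation games, with the same players and strategies.

Some questions lie outside these results. The dichotomy is for grounded semantics. Its hard cases on trees carry over to the other semantics, but we do not claim this for the algorithms. It classifies numerical bounds, and a classification of all minor-closed classes of conflict graphs would be finer. Finally, Lemma~\ref{lem:mirror} uses one perspective of unbounded width. We leave open the exact widths at which the skeptical and equilibrium problems reach their full complexity.

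\begin{thebibliography}{99}
\small

\bibitem{baroni} P.~Baroni and M.~Giacomin. On principle-based evaluation of extension-based argumentation semantics. \emph{Artificial Intelligence} 171:675--700, 2007.

\bibitem{baumeister} D.~Baumeister, M.~J\"arvisalo, D.~Neugebauer, A.~Niskanen and J.~Rothe. Acceptance in incomplete argumentation frameworks. \emph{Artificial Intelligence} 295:103470, 2021.

\bibitem{bench} T.~J.~M. Bench-Capon. Persuasion in practical argument using value-based argumentation frameworks. \emph{Journal of Logic and Computation} 13:429--448, 2003.

\bibitem{bodlaender} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM Journal on Computing} 25:1305--1317, 1996.

\bibitem{bonzon} E.~Bonzon, M.-C. Lagasquie-Schiex, J.~Lang and B.~Zanuttini. Boolean games revisited. In \emph{Proc.\ ECAI}, 2006.

\bibitem{courcelle} B.~Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. \emph{Information and Computation} 85:12--75, 1990.

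\bibitem{control} Y.~Dimopoulos, J.-G. Mailly and P.~Moraitis. Control argumentation frameworks. In \emph{Proc.\ AAAI}, 2018.

\bibitem{df} R.~G. Downey and M.~R. Fellows. \emph{Parameterized Complexity}. Springer, 1999.

\bibitem{dung} P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence} 77:321--357, 1995.

\bibitem{dunne} P.~E. Dunne. Computational properties of argument systems satisfying graph-theoretic constraints. \emph{Artificial Intelligence} 171:701--729, 2007.

\bibitem{coherence} P.~E. Dunne and T.~J.~M. Bench-Capon. Coherence in finite argument systems. \emph{Artificial Intelligence} 141:187--203, 2002.

\bibitem{dd} W.~Dvo\v{r}\'ak and P.~E. Dunne. Computational problems in formal argumentation and their complexity. In \emph{Handbook of Formal Argumentation}, 631--687. College Publications, 2018.

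\bibitem{gabow} H.~N. Gabow, S.~N. Maheshwari and L.~J. Osterweil. On two problems in the generation of program test paths. \emph{IEEE Transactions on Software Engineering} 2:227--231, 1976.

\bibitem{ip} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences} 62:367--375, 2001.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63:512--530, 2001.

\bibitem{kos} E.~J. Kim, S.~Ordyniak and S.~Szeider. Algorithms and complexity results for persuasive argumentation. \emph{Artificial Intelligence} 175:1722--1736, 2011.

\bibitem{lens} A.~Sadowski and J.~A. Chudziak. Choosing the lens: Strategic perspective activation in context-dependent argumentation. arXiv:2605.31581.

\bibitem{removal} A.~Sadowski and J.~A. Chudziak. Strategic perspective activation in argumentation: Removal versus reversal of blocked attacks. arXiv:2612.47918.

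\bibitem{schaefer} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proc.\ STOC}, 216--226, 1978.

\end{thebibliography}

\end{document}
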